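# Sharp Convergence Limits for Stationary Subgraph Perturbation Sampling on the Grid

Claude

*Autonomous unpublished manuscript*

***Abstract*—Subgraph perturbation samples a Gaussian Markov random field by repeatedly solving a randomly perturbed linear system on a tractable subgraph. We determine how fast its stationary version can converge when the subgraph and all matrix entries on it are chosen optimally. The target is the thin-membrane model with correlation length $\xi$ on an $n$-node square grid whose side is a power of two. For trees, the optimal relaxation time has order $\min\{\xi^{4/3}/\log^{2/3}\xi,\ n/\log^2 n\}$. A feedback vertex set of size $k$ can do no more than replace $n$ by about $n/k$ in this bound. For every fixed tree-width $w\ge2$, the order is $\min\{\xi\sqrt{\log\xi},\ \sqrt n\log n\}$. In particular, the best spanning-tree preconditioner of the grid Laplacian has condition number $\Theta(n/\log^2n)$, while the best spanning subgraph of tree-width two has condition number $\Theta(\sqrt n\log n)$. Our constructions reweight the retained edges, and we prove that this is necessary.**

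***Index Terms*—Feedback vertex set, Gaussian Markov random fields, graphical splittings, lower bounds, subgraph preconditioners, tree-width.**

## I. Introduction

Gaussian Markov random fields (GMRFs) on grids are standard models for images and geophysical data. When their correlations extend over many grid spacings, local samplers such as the Gibbs sampler become slow. Models on trees, by contrast, can be sampled exactly in linear time however strong the correlations are.

Liu, Kosut, and Willsky [1] exploit this contrast. Building on the embedded trees algorithm [2], they turn a convergent symmetric splitting along a tractable subgraph into a sampler. Among the subgraphs they propose are trees, graphs with a small feedback vertex set (FVS), and graphs of low tree-width. They select subgraphs heuristically and compare the first two classes on grids. This leaves open what each class can achieve at best.

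Other accelerations leave the setting of a single symmetric splitting. They include polynomial acceleration [3], multigrid Monte Carlo [4], and local perturbations [5] combined with fast Laplacian solvers [6]. We do not compete with their running times. Our subject is the power of one subgraph.

In this paper we answer that question for the thin-membrane model with correlation length $\xi$ on an $n$-node grid. Table I lists the results. The lower bounds in the last three rows allow arbitrary entries on the subgraph, with no restriction on signs or diagonal dominance. The matching upper bounds come from two explicit constructions.

**TABLE I. Smallest Relaxation Time of a Stationary Splitting ($w$ Fixed, $n$ Large)**

| Subgraph | Relaxation time |
|---|---|
| Tree-width $w$, retained edges not reweighted | $\Omega(\xi^2)$ |
| Tree | $\Theta(\min\{\xi^{4/3}/\log^{2/3}\xi,\ n/\log^2n\})$ |
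| FVS of size $k$, with $A=2n/(k+1)$ | $\Omega(\min\{\xi^{4/3}/\log^{2/3}\xi,\ A/\log^2A\})$ |
| Tree-width $w\ge2$ | $\Theta(\min\{\xi\sqrt{\log\xi},\ \sqrt n\log n\})$ |

The classes are therefore far from interchangeable. For very large $\xi$, an FVS of logarithmic size, as used in the grid experiments of [1], has relaxation time $\Omega(n/\log^3n)$. Tree-width two achieves $O(\sqrt n\log n)$, and no larger fixed tree-width improves that order.

The closest earlier work concerns subgraph preconditioners, introduced by Vaidya and developed in [7]. A comb-shaped tree preconditions the grid Laplacian with condition number $O(n)$. Bounds through total stretch [8], [9] cannot go below $n$. Miller and Richter [10] proved a nearly linear lower bound for spanning trees of the grid and extended it to trees with additional edges. To our knowledge the exact order was open, and no tree with condition number $o(n)$ was known. Gremban's support trees [11] reach $O(\sqrt n\log n)$, but they use auxiliary nodes and edges outside the grid. We reach that order with a spanning subgraph of tree-width two. Optimization over all matrices with a given sparsity pattern was studied numerically in [12].

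Section II gives background and three tools. Section III treats trees and small FVSs, and Section IV treats bounded tree-width. Section V discusses reweighting and noise generation. Section VI concludes. The lemmas are proved in the Appendix.

## II. Background

### A. The Thin-Membrane Model

Let $G$ be the $N\times N$ grid with node set $V$ and $n=N^2$. Throughout, $N\ge2$ is a power of two. For a subgraph $H$, let $L_H$ be its unweighted Laplacian and let

$$E_H(f)=\sum_{uv\in H}|f(u)-f(v)|^2 .$$

The target distribution has an arbitrary potential vector $\mathbf h$ and information matrix

$$J=L_G+\xi^{-2}I,\qquad \xi\ge2. \tag{1}$$

Distances are in the maximum norm unless stated otherwise, and $\log$ has base two. The letters $c,C$ denote positive absolute constants that may change between occurrences.

We use two standard estimates. First, suppose a family of paths in $H$ has lengths at most $p$ and uses each edge at most $q$ times. By Cauchy–Schwarz, the squared increments of $f$ along these paths sum to at most $pq\,E_H(f)$. We call this the *path bound*. Second, $|f(u)-f(v)|^2\le R\,E_H(f)$, where the effective resistance $R$ is the least energy of a unit flow from $u$ to $v$ in $H$.

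### B. Splittings and Their Convergence

A *splitting on* a spanning subgraph $H$ is a decomposition $J=J_T-K$ in which $J_T$ is symmetric and nonsingular, with off-diagonal entries that vanish outside $H$. The entries on $H$ need not agree with those of $J$. The sampler of [1] is

$$\mathbf x^{(i+1)}=J_T^{-1}\big(K\mathbf x^{(i)}+\mathbf h+\mathbf e^{(i+1)}\big),\qquad \mathbf e^{(i+1)}\sim\mathcal N(0,J_T+K), \tag{2}$$

with independent noise vectors.

Let $\rho$ be the spectral radius of $J_T^{-1}K$. By [1, Prop. 1 and Thm. 3], whose proofs do not use the sparsity of $K$, we have $\rho<1$ exactly when $J_T+K\succ0$. In that case (2) converges to the target at rate $-\ln\rho$. We call $\tau=1/(1-\rho)$ the *relaxation time*.

Since $J_T+K=2J_T-J$ and $J_T^{-1}K=I-J_T^{-1}J$, every convergent splitting satisfies

$$\tfrac12J\prec J_T\preceq\tau J. \tag{3}$$

Conversely, $J\preceq J_T\preceq\kappa J$ implies convergence with $\tau\le\kappa$.

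### C. Three Tools

The first lemma removes the unknown matrix entries from the lower-bound problem.

*Lemma 1:* If a convergent splitting on $H$ has relaxation time $\tau$, then every $f:V\to\mathbb C$ with $|f|\le1$ satisfies

$$E_G(f)\le36\,\tau\,\big(n\xi^{-2}+E_H(f)\big).$$

The second builds a splitting from a good subgraph of one tile.

*Lemma 2:* Let $\ell\le N$ be a power of two. Suppose the $\ell\times\ell$ grid $G_\ell$ has a spanning subgraph $H_\ell$ with $L_{G_\ell}\preceq\kappa L_{H_\ell}$, where $\kappa\ge1$. Tile $G$ with disjoint copies of $H_\ell$. Their union carries a splitting with $J\preceq J_T$ and $\tau\le C(\kappa+\ell+\xi^2/\ell)$. If $\ell=N$, then $\tau\le\kappa$.

The third combines standard separator and isoperimetric arguments.

*Lemma 3:* Let the spanning subgraph $H$ have tree-width at most $w$, and let $1\le\ell\le N/2$. There are a set $Z$ of at most $(w+1)n/\ell^2$ nodes and a random function $s:V\to\{\pm1\}$ such that:

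1. $s$ is constant on each component of $H-Z$.
2. At least $n/(2\ell)$ edges of $G$ have independent uniform signs at their two ends.

## III. Trees and Subgraphs With Small FVSs

An FVS is a set of nodes whose deletion leaves a forest. In this section we prove the following theorem, starting with the lower bound.

*Theorem 4:* Let $0\le k<n$ and $A=2n/(k+1)$. Every convergent splitting of (1) on a subgraph with an FVS of size at most $k$ has

$$\tau\ge c\min\left\{\frac{\xi^{4/3}}{\log^{2/3}\xi},\ \frac{A}{\log^2A}\right\}. \tag{4}$$

Some splitting on a spanning tree has $\tau\le C\min\{\xi^{4/3}/\log^{2/3}\xi,\ n/\log^2n\}$.

### A. The Lower Bound

We count grid edges whose ends are joined in the tree only by a long detour. Up to an additive term, the count must halve whenever the required detour grows by order $\sqrt\tau$. Planarity permits only polynomial decay.

*Proof of (4):* Let $F$ be the FVS of the subgraph $H$. Extend $H-F$ to a spanning tree $T$ of $G$, and root $T$ anywhere. Let $Z$ consist of $F$ and its grid neighbors. Then $|Z|\le5k$, and every edge of $H$ outside $T$ has both ends in $Z$.

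Let $t$ be the least power of two with $t^2\ge C_1\tau$, where $C_1$ is a sufficiently large constant. Put $j^*=1+6\log t$ and $R=j^*t$. If $n<2560(k+1)R^2$, then $t^2\log^2t\ge cA$ and (4) follows. So assume

$$n\ge2560(k+1)R^2. \tag{5}$$

Let $\Lambda_j(u)$ be the ball of radius $jt$ about $u$. Call an ordered pair $(u,v)$ of grid neighbors *$j$-long* if $\Lambda_j(u)$ avoids $Z$ and the tree path from $u$ to $v$ leaves $\Lambda_j(u)$. Let $B_j$ be the number of such pairs.

*Step 1: Many components give many long pairs.* Fix $j\ge1$ and divide $G$ into $t\times t$ cells. A cell $P$ is *active* if it contains the first node $u$ of a $(j+3)$-long pair $(u,v)$. Let $D_P$ be the set of nodes within distance $(j+1)t$ of $P$. Let $\mathcal U_P$ be the set of components of $T[D_P]$ that come within distance one of $P$.

For an active cell, $D_P\subseteq\Lambda_{j+2}(u)$. Hence $u$ and $v$ lie in different members of $\mathcal U_P$, and $D_P$ is at distance more than $t$ from $Z$. Put $m=\sum_{P\text{ active}}|\mathcal U_P|$.

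Since $T$ is connected, each $U\in\mathcal U_P$ has a tree edge leaving $D_P$. Thus $U$ meets the ring of nodes at distance exactly $i$ from $P$, for every $1\le i\le t$. Each ring is connected in $G$, even at the border, because $N\ge2t$. It therefore has at least $|\mathcal U_P|-1\ge|\mathcal U_P|/2$ edges joining different components of $T[D_P]$.

Each such edge $(u',v')$ is $j$-long, since $\Lambda_j(u')\subseteq D_P$. An edge lies in the rings of at most nine cells, so

$$B_j\ge mt/18. \tag{6}$$

*Step 2: Few components give a test function of low energy.* For each of the $m$ components $U$, follow the path from the top node of $U$ toward the root. Call its first $t$ edges, or all of them if there are fewer, the *ramp* of $U$. Let $g_U(x)$ be $1/t$ times the number of ramp edges between $x$ and the root.

Set $\phi=\sum_U\omega_Ug_U$, where the $\omega_U$ are independent and uniform on $[-\pi,\pi]$. Then

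$$\mathbb E\,E_T(e^{\mathrm i\phi})\le\frac{\pi^2}{3}\sum_UE_T(g_U)\le\frac{4m}{t}.$$

Consider a $(j+3)$-long pair $(u,v)$ with $u\in P$. For one of its nodes, the path to their lowest common ancestor leaves $\Lambda_{j+3}(u)$. That path contains a full ramp of $t$ edges, namely that of the member $U$ of $\mathcal U_P$ in which it starts. Hence $|g_U(u)-g_U(v)|=1$, and $\phi(u)-\phi(v)$ is uniform modulo $2\pi$.

We next make the test function vanish on $Z$. Let $S$ be the smallest subtree of $T$ containing $Z$ and one chosen node of each $U$. Let $\pi_S$ be the nearest-point projection onto $S$ in the tree metric $d_T$, and set

$$\chi(x)=\min\{1,\ d_T(\pi_Sx,Z)/t\}.$$

Take $\chi=1$ if $Z$ is empty. The projection maps each $U$ into itself, so $\chi=1$ on every $U$. Also $\chi=0$ on $Z$.

Cutting $S$ at its branch nodes, at $Z$, and at the chosen nodes gives at most $2(m+5k)$ paths. On each path, $\chi$ changes along at most $2t$ edges. Thus $E_T(\chi)\le4(m+5k)/t$.

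For $f=\chi e^{\mathrm i\phi}$ we have $\mathbb E\,E_G(f)\ge B_{j+3}$ and

$$\mathbb E\,E_H(f)\le\mathbb E\,E_T(f)\le C(m+k)/t .$$

Lemma 1 and (6) give $B_{j+3}\le C\tau(n\xi^{-2}+k/t+B_j/t^2)$. For large $C_1$, this implies

$$B_{j+3}\le\tfrac12\big(t^2n\xi^{-2}+kt+B_j\big).$$

Iterating $2\log t$ times from $B_1\le4n$ yields

$$B_{j^*}\le t^2n\xi^{-2}+kt+4n/t^2. \tag{7}$$

*Step 3: Planarity forces long pairs.* This count is in the spirit of the grid lower bound of [8]. By (5), $G$ contains at least $n/(512R^2)$ disjoint squares of side $8R$ that avoid $Z$. Let $p$ be the center of one of them.

The duals of the edges outside $T$ form a spanning tree of the dual graph. Follow that tree from the face containing $p$ to the outer face. The fundamental cycle of every edge crossed surrounds $p$. At least $R$ of these edges have midpoints at distance in $(R+1,2R+1]$ from $p$.

For such an edge $(u,v)$, the ball $\Lambda_{j^*}(u)$ lies in the square, and $p$ is outside its convex hull. The ball cannot contain the cycle, so the pair is $j^*$-long. Hence $B_{j^*}\ge n/(512R)$.

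By (5), and because $t$ is large, the last two terms of (7) are each at most $n/(2560R)$. It follows that $t^2R\ge c\xi^2$. Therefore $t^3\log t\ge c\xi^2$, which gives (4). ∎

### B. A Tree That Attains the Bound

*Proposition 5:* For $\ell\ge2$, the grid $G_\ell$ has a spanning tree $T$ with $L_{G_\ell}\preceq C(\ell/\log\ell)^2L_T$.

The lower bound suggests that long branches should multiply at regular intervals. We replace each tooth of a comb by a narrow recursive *feather*, whose side branches shield it from its neighbors.

Fix a large constant $C_0$ and let $t=5C_0\ell/\ln\ell$. We may assume $\ell$ is large enough that $\ell^{2/3}\le t\le\ell$. For integers $\nu\ge0$ define

$$\delta_\nu=t\,\min\{(t/2^\nu)^{1/2},\ (t/2^\nu)^2\}.$$

Then $\delta_0\ge\ell$ and $\delta_{\nu+1}<\delta_\nu\le4\delta_{\nu+1}$. Also $\delta_\nu\ge1$ whenever $2^\nu\le\ell$. Summing two geometric series gives

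$$\sum_{\nu\ge0}\sqrt{2^\nu\delta_\nu}\le Ct. \tag{8}$$

Let $2^{\nu(j)}$ be the largest power of two dividing $j$. For an integer *base* $p$ and a real *tip* $q\ge p$, the feather $\mathcal F(p,q)$ consists of:

- a vertical path, its *shaft*, occupying rows $p,\dots,\lfloor q\rfloor$;
- a left copy and a right copy of $\mathcal F(p+j,\,q-\delta_{\nu(j)})$, for each $j\ge1$ with $p+j\le q-\delta_{\nu(j)}$.

Every shaft has its own column, and every feather occupies consecutive columns. On each side, subfeathers with lower bases are placed farther from the parent shaft. Let $W$ be the total number of shafts in $\mathcal F(0,\ell-1)$.

**Algorithm 1: Constructing the Feather Tree**

1. Number the rows $0,\dots,\ell-1$. Starting from the left, place $\lfloor\ell/W\rfloor$ copies of $\mathcal F(0,\ell-1)$ side by side.
2. Keep all shaft edges and all edges of row $0$.
3. Join the base of each subfeather to its parent shaft by a horizontal path.
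4. Join each remaining node horizontally to the nearest shaft node on its left, or on its right if there is none on its left.

A path in Step 3 crosses only columns whose shafts begin in higher rows. The result is therefore a spanning tree $T$, which we root in row $0$. Two lemmas describe it.

*Lemma 6:* If $C_0$ is large enough, then $W\le2\ell^{1/5}$.

*Lemma 7:* Let $e_1,\dots,e_d$ be the successive vertical edges of a path leading away from the root, with $d\ge8\cdot2^\nu$. There are at most $2\delta_\nu$ rows in which the leftmost shaft node descending from $e_1$ also descends from $e_d$. The same holds for rightmost nodes.

*Proof of Proposition 5:* For a shaft node $x$ let $\bar x=x$. For any other node, let $\bar x$ be the shaft node specified by the rule in Step 4. A horizontal tree path of length at most $2W$ joins $x$ to $\bar x$. By the path bound,

$$E_{G_\ell}(f)\le CW^2E_T(f)+3\sum_{xy\in G_\ell}|f(\bar x)-f(\bar y)|^2 .$$

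Suppose first that $xy$ is vertical. If $\bar x\bar y$ is a shaft edge, it occurs $O(W)$ times in the sum. Otherwise one of $\bar x,\bar y$ is an end of its shaft, which happens for $O(W^2)$ edges per feather. The corresponding tree paths have length $O(\ell)$ and stay within $O(W)$ columns. Vertical edges thus contribute $O(W^2\ell)E_T(f)$.

Horizontal edges contribute one term for each pair $(z,z')$ of consecutive shaft nodes in a row, with $z$ on the left. The tree path between them has $O(W^2)$ horizontal edges, and each horizontal edge serves $O(W\ell)$ pairs. These parts of the paths contribute $O(W^3\ell)E_T(f)$. By Lemma 6, all contributions so far total $O(t^2)E_T(f)$.

The vertical edges of the path form a left leg below $z$ and a right leg below $z'$. We treat right legs; left legs are symmetric.

In any row, the shaft nodes descending from a given vertical edge are consecutive. So if $e$ lies on the right leg, then $z'$ is the leftmost shaft node in its row that descends from $e$. In particular, $e$ lies on at most one right leg per row.

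Number the edges of each leg from the bottom, starting at one. Let segment $0$ consist of the edges numbered below $16$. For $\nu\ge1$, let segment $\nu$ consist of those numbered in $[8\cdot2^\nu,16\cdot2^\nu)$.

An edge belongs to segment $0$ of at most $\ell\le\delta_0$ legs. For $\nu\ge1$, it belongs to segment $\nu$ of at most $2\delta_\nu$ legs. Indeed, each such leg contains the $8\cdot2^\nu$ successive vertical edges ending with that edge, and Lemma 7 applies to them.

By the path bound, the squared increments over all segments numbered $\nu$ sum to at most $32\cdot2^\nu\delta_\nu E_T(f)$. Minkowski's inequality and (8) bound the contribution of the right legs by

$$\Big(\sum_\nu\sqrt{32\cdot2^\nu\delta_\nu}\Big)^2E_T(f)\le Ct^2E_T(f).\qquad∎$$

*Proof of the upper bound in Theorem 4:* Combine Proposition 5 with Lemma 2. Taking $\ell=N$ gives $\tau=O(n/\log^2n)$. Taking $\ell$ within a factor two of $(\xi\log\xi)^{2/3}$ gives $\tau=O(\xi^{4/3}/\log^{2/3}\xi)$. If this second choice exceeds $N$, the first bound is already at least as good, up to a constant. Finally, a splitting on a forest is also a splitting on any spanning tree containing it. ∎

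## IV. Subgraphs With Bounded Tree-Width

We now show that passing from tree-width one to two changes the order polynomially, and that further fixed increases change only the constant.

*Theorem 8:* Fix $w\ge2$. Every convergent splitting of (1) on a subgraph of tree-width at most $w$ has

$$\tau\ge c_w\min\{\xi\sqrt{\log\xi},\ \sqrt n\log n\},$$

where $c_w>0$ depends only on $w$. Some splitting on a subgraph of tree-width at most two has $\tau\le C\min\{\xi\sqrt{\log\xi},\sqrt n\log n\}$.

### A. The Lower Bound

*Proof:* Let $\ell=\min\{N/2,\ \xi/\sqrt{\log\xi}\}$. Since $\tau\ge1$, we may assume $\ell$ is large in terms of $w$. Take $Z$ and $s$ from Lemma 3. Define the classical logarithmic cutoff

$$\chi(x)=\min\left\{1,\ \frac{\ln(1+\operatorname{dist}(x,Z))}{\ln(1+\ell^{1/4})}\right\},$$

and let $f=\chi s$.

Along an edge of $H$, the sign can change only if one end lies in $Z$, where $\chi$ vanishes. There are $O(i+1)$ edges at distance $i$ from a given node. Summing over $i$ gives

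$$E_H(f)=E_H(\chi)\le C|Z|/\log\ell .$$

Only $O(|Z|\sqrt\ell)$ edges have an end with $\chi<1$, and for large $\ell$ this number is at most $n/(4\ell)$. Hence $\mathbb E\,E_G(f)\ge n/(2\ell)$. By Lemma 1,

$$\frac1{2\ell}\le C\tau\left(\xi^{-2}+\frac{w+1}{\ell^2\log\ell}\right).$$

Our choice of $\ell$ ensures $\xi^{-2}\le1/(\ell^2\log\ell)$. Thus $\tau\ge c\,\ell\log\ell/(w+1)$, as required. ∎

### B. A Subgraph of Tree-Width Two That Attains the Bound

*Proposition 9:* For even $\ell$, the grid $G_\ell$ has a spanning subgraph $H$ of tree-width at most two with $L_{G_\ell}\preceq C\ell\log\ell\;L_H$.

We use repeated series and parallel composition, as in the diamond graphs of metric embedding theory [13]. The difficulty is to fit the recursion into the grid without increasing resistance by a fixed factor at every level. We therefore cut a region in series only when the added resistance is small compared with the resistance it already has.

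Assume $\ell$ is large. Put $\lambda=1+\ln\ell$ and $\theta_j=256\cdot4^j\lambda$. A *lens of generation $j$* is a set of nodes

$$Q=\{(x,y):\ y\in I,\ l(y)<x\le r(y)\},$$

where $I$ is an interval of $a(Q)$ rows and $l,r$ are real functions. Its *width* is $b=r-l$, and its *modulus* is $\sigma(Q)=\sum_{y\in I}1/b(y)$. We require:

- **(L1)** $l$ and $r$ are $(2-2^{-j})$-Lipschitz.
- **(L2)** $b\ge8$ in every row, and $b<32$ in the first and last rows.
- **(L3)** Some concave function $\tilde b$ satisfies $\tilde b\le b\le2^j\tilde b$.
- **(L4)** $a(Q)\le8^{-j}\ell$ and $\sigma(Q)\le2\theta_j$.

A row is a *joint* if it, or an adjacent row of $Q$, has $b<32$. The other rows form maximal intervals called *runs*.

**Algorithm 2: Constructing the Subgraph $H_Q$ of a Lens of Generation $j$**

1. If $\sigma(Q)<\theta_j$, make a *plain split*. Divide each run into a left and a right side along the curve $g=(l+r)/2$. These sides are the children of $Q$, and they have generation $j$.
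2. Otherwise make a *pinched split*.
   - Put $\epsilon=2^{-j-1}$, $p=\lfloor a(Q)/16\rfloor$, $Y_1=\frac12+2p\mathbb Z$, and $Y_2=Y_1+p$. Let $d_i(y)$ be the distance from $y$ to $Y_i$.
   - Let $g$ be the point of $[\,r-8-\epsilon d_2,\ l+8+\epsilon d_1\,]$ nearest to $(l+r)/2$. Divide each run along $g$.
   - Cut the left side at the heights in $Y_1$ and the right side at the heights in $Y_2$. The pieces are the children, and they have generation $j+1$.
3. Construct $H_{Q'}$ for every child $Q'$, and keep all horizontal edges within each joint.
4. Add one vertical edge between consecutive joints and one between consecutive children on the same side of a run. Join each end of each side to the adjacent joint by one vertical edge.

Children have fewer rows than their parent, so the recursion terminates. Fix a node $o_Q$ in the first row of each lens.

*Lemma 10:* Algorithm 2 is well defined, and every child is a lens. The graph $H_Q$ is connected, spans $Q$, and has tree-width at most two. In $H_Q$, the resistance from $o_Q$ to any node of a joint, or to $o_{Q'}$ for any child $Q'$, is at most $C\sigma(Q)$.

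Define $\Psi(Q)=\sqrt{a(Q)\sigma(Q)}+\max_{Q'}\Psi(Q')$. The maximum is over the children of $Q$ and is zero if there are none. A *chain* is a sequence of lenses, each a child of the preceding one.

*Lemma 11:* Along every chain, $\sum_Q\Psi(Q)^2\le C\ell\lambda$.

*Proof of Proposition 9:* Let $\partial Q$ be the set of nodes of $Q$ with a lattice neighbor outside $Q$. Let $S_Q$ be the union of the joints of $Q$ and the sets $\partial Q'$ of its children. Then $\partial Q\subseteq S_Q$. By (L1) and (L2), $|S_Q|\le Ca(Q)$.

Write $\|\cdot\|_S$ for the Euclidean norm on $S$. Lemma 10 and the triangle inequality give

$$\|f-f(o_Q)\|_{S_Q}\le\Big(\sum_{Q'}\|f-f(o_{Q'})\|_{\partial Q'}^2\Big)^{1/2}+C\sqrt{a(Q)\sigma(Q)E_{H_Q}(f)} .$$

The children are disjoint, so induction gives

$$\|f-f(o_Q)\|_{S_Q}^2\le C\,\Psi(Q)^2E_{H_Q}(f). \tag{9}$$

Now take a lens $Q_0$ of generation zero. Each grid edge inside $Q_0$ has both ends in $S_Q$, where $Q$ is the smallest lens containing it. The lenses containing a given edge of $H_{Q_0}$ form a chain. By (9) and Lemma 11,

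$$E_{G_\ell[Q_0]}(f)\le C\sum_Q\Psi(Q)^2E_{H_Q}(f)\le C\ell\lambda\,E_{H_{Q_0}}(f). \tag{10}$$

The square $\{1,\dots,\ell\}^2$ is partitioned by the triangle $0<x\le\min\{y,\ell-y\}$ and its three rotations. Rows $8,\dots,\ell-8$ of this triangle form a lens of generation zero with modulus at most $2\lambda$. The rest of the triangle consists of two tips of bounded size.

Apply Algorithm 2 to the four lenses, rotated as appropriate. Attach each tip to its lens as a hanging tree. At three corners of the square, join the two adjacent tips by one edge. The resulting graph $H$ is connected and has tree-width at most two.

By Lemma 10, all tip nodes and the four nodes $o_{Q_0}$ are within resistance $C\lambda$ of one another. The $O(\ell)$ grid edges not covered by (10) have their ends in tips or on the boundaries of the four lenses. By (9) and Lemma 11, they also contribute at most $C\ell\lambda E_H(f)$. ∎

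*Proof of the upper bound in Theorem 8:* Combine Proposition 9 with Lemma 2. Taking $\ell=N$ gives $O(\sqrt n\log n)$. Taking $\ell\ge2$ within a factor two of $\xi/\sqrt{\log\xi}$ gives $O(\xi\sqrt{\log\xi})$. If the second choice exceeds $N$, the first suffices. ∎

The two theorems also settle the corresponding preconditioning problem.

*Corollary 12:* Consider the least $\kappa$ for which $L_G\preceq M\preceq\kappa L_G$, where $M$ is a weighted Laplacian on a spanning subgraph of $G$. Over trees, this value is $\Theta(n/\log^2n)$. Over subgraphs of tree-width at most $w$, for any fixed $w\ge2$, it is $\Theta(\sqrt n\log n)$.

*Proof:* The upper bounds follow from Propositions 5 and 9, since $L_H\preceq L_G$. For the lower bounds, $J_T=M+\xi^{-2}I$ has $\tau\le\kappa$ for every $\xi$. Let $\xi\to\infty$ in Theorems 4 and 8. ∎

## V. Reweighting and Noise Generation

### A. Reweighting Is Necessary

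The basic splitting of [1], including its local construction, leaves the entries on retained edges unchanged. Under that restriction, bounded tree-width does not improve on the order $\xi^2$ attained by the diagonal choice $J_T=9I$.

*Proposition 13:* Let $H$ have tree-width at most $w$, and let $N\ge128(w+1)$. Suppose a convergent splitting of (1) on $H$ has $(J_T)_{uv}=J_{uv}$ on every edge of $H$. Then $\tau\ge\xi^2/(256(w+1))$, whatever its diagonal.

*Proof:* Apply Lemma 3 with $\ell=64(w+1)$. By (3),

$$\mathbf 1^TJ_T\mathbf 1=s^TJ_Ts-E_H(s)\ge\tfrac12E_G(s)-16|Z| .$$

The expectation of the right side is at least $n/(4\ell)$. Also by (3), the left side is at most $\tau n\xi^{-2}$. ∎

### B. Generating the Noise

Our theorems concern iteration (2) with exact noise. The edge-by-edge generator of [1] does not apply to our splittings. A standard polynomial square root (see, e.g., [14]) gives any desired accuracy.

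Since the tree-width is at most two, sparse elimination gives $J_T=SS^T$, where products and solves with $S$ and $S^T$ take $O(n)$ operations. The matrix $X=S^{-1}JS^{-T}$ has spectrum in $(0,1]$, and $J_T+K=S(2I-X)S^T$.

Let $P$ be the Taylor polynomial of $\sqrt{2-x}$ at zero, of degree $O(\log(1/\eta))$. For a standard Gaussian vector $\mathbf z$, the covariance of $SP(X)\mathbf z$ lies between $(1-\eta)(J_T+K)$ and $(1+\eta)(J_T+K)$.

The limiting covariance of (2) is a linear, order-preserving function of the noise covariance. It therefore lies between $(1-\eta)J^{-1}$ and $(1+\eta)J^{-1}$. The limiting mean is exact, and each iteration costs $O(n\log(1/\eta))$ operations.

Independent point observations add a nonnegative diagonal matrix to $J$. Adding the same matrix to $J_T$ preserves $J\preceq J_T\preceq\kappa J$, so our upper bounds also hold for these posterior distributions.

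## VI. Conclusion

For the thin-membrane model on the square grid, we have established three things: (1) the optimal order of the relaxation time for stationary tree splittings, with a lower bound that extends to small FVSs; (2) the optimal order for every fixed tree-width of at least two, already attained at tree-width two; and (3) the need to reweight retained edges in order to obtain these gains.

The constants in our constructions are large, and we make no claim about performance at practical sizes. We have not shown that the second term of (4) is tight for growing $k$. Non-stationary splittings and thin-plate models are outside the scope of these bounds.

## Appendix

*Proof of Lemma 1:* Suppose first that $f$ is real, and let $x=e^{\mathrm if}$. By (3), $0\prec J_T\preceq9\tau I$, so every entry of $J_T$ has modulus at most $9\tau$. Since $|x_v|=1$ for all $v$,

$$x^*J_Tx=\mathbf 1^TJ_T\mathbf 1-\sum_{uv\in H}(J_T)_{uv}|x_u-x_v|^2\le\tau n\xi^{-2}+9\tau E_H(f).$$

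Since $|f(u)-f(v)|\le2$, we have $|x_u-x_v|^2\ge\frac12|f(u)-f(v)|^2$. Hence (3) also gives $x^*J_Tx\ge\frac14E_G(f)$. For complex $f$, add the resulting inequalities for its real and imaginary parts. ∎

*Proof of Lemma 2:* Let $H$ be the union of the copies. Let the diagonal matrix $D$ count the edges from each node to other tiles. Put

$$J_T=\kappa L_H+2D+\xi^{-2}I .$$

The inequality $(x-y)^2\le2x^2+2y^2$ gives $J_T\succeq J$.

On a path $P$ with $\ell$ nodes, each end $v$ satisfies $f(v)^2\le\frac2\ell\sum_{u\in P}f(u)^2+2\ell E_P(f)$. Summing over the rows and columns of all tiles gives $D\preceq\frac8\ell I+4\ell L_G$. Hence $J_T\preceq(\kappa+8\ell+16\xi^2/\ell)J$. If $\ell=N$, then $D=0$ and $J_T\preceq\kappa J$. ∎

*Proof of Lemma 3:* Root a tree decomposition of width at most $w$. Choose a lowest bag whose subtree contains more than $\ell^2$ remaining nodes. Add that bag to $Z$, discard the nodes of its subtree, and repeat. There are at most $n/\ell^2$ rounds, and every component of $H-Z$ has at most $\ell^2$ nodes.

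Partition $V$ into these components and the singletons of $Z$. Give the parts independent uniform signs.

Each part $U$ has at least $\sqrt{|U|}$ boundary edges in $G$. To see this, assume by symmetry that $U$ meets at least $\sqrt{|U|}$ rows. If it contains no full row, each of these rows has a boundary edge. Otherwise it meets all $N$ columns and, since $|U|\le n/4$, fills at most $N/4$ of them. Each remaining column has a boundary edge.

The number of edges between parts is therefore at least $\frac12\sum_U|U|/\ell=n/(2\ell)$. ∎

*Proof of Lemma 6:* Put $\gamma=C_0/t$, with $C_0\ge1$. Grouping the integers $j$ by $\nu(j)$ gives

$$\sum_{j\ge1}e^{-\gamma(j+\delta_{\nu(j)})}\le\sum_{\nu\ge0}\frac{e^{-\gamma\delta_\nu}}{\gamma2^\nu}\le\frac1{C_0}\Big(2+\sum_{2^\nu<t}\frac t{2^\nu}e^{-\sqrt{t/2^\nu}}\Big).$$

The last sum is bounded by an absolute constant. So the whole expression is at most $1/4$ for large $C_0$.

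We claim that a feather with $q-p=h$ has at most $2e^{\gamma h}$ shafts. By induction, its number of shafts is at most $1+2\cdot2e^{\gamma h}\cdot\frac14\le2e^{\gamma h}$. Finally, $e^{\gamma\ell}=\ell^{1/5}$. ∎

*Proof of Lemma 7:* Call the rows being counted *exposed*. Follow the path from $e_1$ to $e_d$. We maintain a nonincreasing number $x$ such that all exposed rows lie in $(q-x,q]$, where $q$ is the tip of the current shaft. Initially $x=\ell\le\delta_0$.

At height $j\ge1$ above the base of the current shaft, put $\delta=\delta_{\nu(j)}$. There are three cases.

- *The path continues upward.* The left subfeather based here, if present, lies to the left of all descendants of $e_d$, and its shaft reaches row $\lfloor q-\delta\rfloor$. If it is absent, the path is already above $q-\delta$. Either way, replace $x$ by $\min\{x,\delta\}$.
- *The path turns left.* The tip decreases by $\delta$, so replace $x$ by $x-\delta$.
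- *The path turns right.* The parent shaft lies to the left in every relevant row. No row is exposed, and we are done.

For $\mu\ge1$, let phase $\mu$ be the part of the path on which $\delta_\mu<x\le\delta_{\mu-1}$. Continuing upward past a height divisible by $2^\mu$ ends this phase. So the phase contains at most $2^\mu$ edges of any one shaft.

Every turn in the phase after the first consequently occurs at a height $j\le2^\mu$, and reduces $x$ by at least $\delta_\mu$. Since $\delta_{\mu-1}\le4\delta_\mu$, the phase ends by the fourth turn. It therefore has at most $4\cdot2^\mu$ vertical edges.

Phases $1,\dots,\nu$ together have fewer than $8\cdot2^\nu$ vertical edges. Hence $x\le\delta_\nu$ at $e_d$, and at most $\delta_\nu+1\le2\delta_\nu$ rows are exposed. The rightmost case is symmetric. ∎

*Proof of Lemma 10:* Write $a=a(Q)$ and $\sigma=\sigma(Q)$. Let $\sigma_{\rm run}$ be the part of $\sigma$ contributed by runs. The width is $4$-Lipschitz, so joints have $b<36$ and the end rows of runs have $b<40$. All rows of runs have $b\ge32$.

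*The children are lenses.* After a plain split, (L1)–(L4) follow directly. The moduli of the children on either side sum to $2\sigma_{\rm run}$.

Consider a pinched split. Here $a\ge8\sigma\ge2048$, so $p\ge a/32$. By (L3), a row at distance $i\ge1$ from the nearer end of $I$ has width at least $2^{-j}b_{\max}\,i/a$. Hence

$$\theta_j\le\sigma\le\tfrac14+2^{j+1}\lambda a/b_{\max}.$$

This gives $b_{\max}\le2^{-j}a/64\le\epsilon p$. Since $d_1+d_2=p$, the interval defining $g$ is nonempty.

The function $g$ is $(2-2^{-j}+\epsilon)$-Lipschitz, which proves (L1). On runs, the widths $b_1=g-l$ and $b_2=r-g$ satisfy

$$\min\{b/2,\ 8+\epsilon d_i\}\le b_i\le\min\{b-8,\ 8+\epsilon d_i\}.$$

This proves (L2). It also proves (L3), with $\tilde b_i=\min\{\tilde b/2,\ 8+\epsilon d_i\}$, because $d_i$ is concave between consecutive points of $Y_i$.

The points of $Y_1\cup Y_2$ divide $I$ into at most $34$ blocks. In each block, the sum of $1/(8+\epsilon d_i)$ is at most $\lambda/\epsilon$. So for either side,

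$$\sum_{Q'\text{ on that side}}\sigma(Q')\le2\sigma_{\rm run}+34\lambda/\epsilon\le2\sigma_{\rm run}+2^{-j}\sigma. \tag{11}$$

Each child thus has modulus at most $3\sigma\le2\theta_{j+1}$, and it has at most $2p\le a/8$ rows. This proves (L4).

All widths are at least $8$, and all bounding curves are $2$-Lipschitz. The rows joined in Step 4 therefore share a column, so the required edges exist.

*Tree-width.* Attach a new pendant edge at any node of the first row, and another at any node of the last row. We claim that the resulting graph reduces to a single edge between the two new ends. The permitted operations are deleting other leaves, suppressing nodes of degree two, and merging parallel edges.

By induction, each side of each run, with its connecting edges, reduces to an edge. Unless $Q$ has only one row, joints occur in groups of at least two consecutive rows. So each joint is a path with at most three outside edges attached, and it reduces to a single node. The two sides of each run are now parallel edges. Merging them leaves a path, which proves the claim. A graph reducible in this way is connected and has tree-width at most two.

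*Resistance.* Let $R(Q)$ be the largest resistance in $H_Q$ between a node of the first row and a node of the last. Send a unit flow upward, dividing it equally between the two sides of each run. Charge each connecting edge to the joint or child below it. A joint has at most $35$ horizontal edges, so

$$R(Q)+1\le36\,\#\{\text{joints}\}+\tfrac14\sum_{Q'}\big(R(Q')+1\big).$$

The first term is at most $1296(\sigma-\sigma_{\rm run})$. Let $\Gamma_j=1296\prod_{i\ge j}(1+2^{-i})$, which is bounded by an absolute constant. We show by induction that $R(Q)+1\le\Gamma_j\sigma$.

For a plain split, the right side is at most $1296(\sigma-\sigma_{\rm run})+\Gamma_j\sigma_{\rm run}\le\Gamma_j\sigma$. For a pinched split, (11) bounds it by $\Gamma_{j+1}(1+2^{-j})\sigma=\Gamma_j\sigma$.

Finally, any joint node and any $o_{Q'}$ can be reached from $o_Q$ through joints and children in series. The moduli of all children sum to at most $6\sigma$, and $\sigma\ge1/32$. The resistance is therefore at most $C\sigma$. ∎

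*Proof of Lemma 11:* By (L4), there are $O(\lambda)$ generations. Each plain split at least halves the maximum width, so a chain has $O(\lambda^2)$ members. Also by (L4), a lens of generation $j$ satisfies

$$a\sigma\le C2^{-j}\ell\lambda. \tag{12}$$

Call a lens *thin* if $b_{\max}<\sqrt\ell$, and *thick* otherwise. Children of thin lenses are thin. A thin lens has $a\le\sqrt\ell\,\sigma$, and hence

$$a\sigma\le C\lambda^2\min\{2^{-j}\ell,\ 16^j\sqrt\ell\}\le C\lambda^2\ell^{9/10}.$$

Consequently $\Psi(Q)\le C\lambda^3\ell^{9/20}$ for thin $Q$.

Now consider a thick lens of generation $j$ obtained by $i$ consecutive plain splits. Its width is $2^{2-i}$-Lipschitz, so

$$\ln b(y+1)-\ln b(y)\le2^{2-i}/b(y).$$

The width rises from below $32$ to at least $\sqrt\ell$. Summing gives $\sigma\ge2^{i-2}\ln(\sqrt\ell/32)$. Since $\sigma\le2\theta_j$ and $\ell$ is large, $i=O(j+1)$.

A chain therefore has $O(j+1)$ thick lenses of generation $j$. By (12), each of them satisfies

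$$\Psi(Q)\le C(j+1)2^{-j/2}\sqrt{\ell\lambda}+C\lambda^3\ell^{9/20}.$$

Summing squares along the chain gives

$$\sum_Q\Psi(Q)^2\le C\ell\lambda\sum_{j\ge0}(j+1)^32^{-j}+C\lambda^8\ell^{9/10}\le C\ell\lambda.\qquad∎$$
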